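\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}
\def\Bw{{\bf w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Hierarchical models with finite Markov bases\\ up to symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a hierarchical model for contingency tables without structural
zeros, in which the numbers of levels of some variables grow while the
others stay fixed. We determine exactly when the model has a finite Markov
basis up to permutations of levels. Two variables are said to cross if the
sets of generators containing them intersect and neither includes the
other. Finiteness holds if and only if no two growing variables cross in an
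irreducible component of the model. This criterion is valid for every
choice of at least two levels for each fixed variable, and it extends the
independent set theorem of Hillar and Sullivant to a necessary and
sufficient condition. If the fixed variables have sufficiently many levels,
the same criterion decides whether the indispensable monomials, and the
indispensable binomials, are finite up to symmetry.
\end{abstract}

\section{Introduction}

Diaconis and Sturmfels \cite{DS98} introduced Markov bases in order to
sample contingency tables with given marginals, and identified them with
systems of binomial generators of toric ideals. A Markov basis can have a
very large number of elements. However, a hierarchical model is invariant
under permutations of the levels of each variable, and sometimes a short
list of moves describes Markov bases for infinitely many sizes of tables at
once. For instance, Aoki and Takemura \cite{AT03} found that for
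$3\times3\times K$ tables with fixed two-dimensional marginals no new type
of move is needed beyond $K=5$. In contrast, $2\times n\times n$ tables under
the same model require moves of degree $2n$ \cite{DS98}, and Markov bases
of $3\times J\times K$ tables become arbitrarily complicated \cite{DO06}.

These examples raise the following problem. Given a hierarchical model and
a set $T$ of variables whose numbers of levels grow, when is there a finite
Markov basis up to symmetry? Santos and Sturmfels \cite{SS03} proved
finiteness for $I\times J\times K$ tables with $I$ and $J$ fixed. Ho\c{s}ten
and Sullivant \cite{HS07} proved it for every hierarchical model with one
growing variable. Hillar and Sullivant \cite{HiS12} studied the problem for
general $T$ and established the independent set theorem: finiteness holds
if no generator contains two variables of $T$. Related finiteness theorems
for iterated toric fiber products are given in \cite{RS16,DrO18}. The
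condition of the independent set theorem is not necessary, since
decomposable models have Markov bases of degree two \cite{Dob03}. As far as
we know, no necessary and sufficient condition has been given.

This paper solves the problem for all hierarchical models. From the
generators we define a subgraph of the interaction graph, which we call the
crossing graph. We prove that finiteness holds if and only if $T$ is an
independent set of the crossing graph, provided that every variable has at
least two levels. In particular, the answer does not depend on the fixed
numbers of levels, and it is determined by the pairs of variables in $T$.

We also consider the indispensable monomials of Aoki, Takemura and Yoshida
\cite{ATY08}, which appear in every Markov basis. They need not determine a
Markov basis. Nevertheless we show that, if the fixed variables have
sufficiently many levels, they are finite up to symmetry exactly when there
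is a finite Markov basis up to symmetry.

The sufficiency of our condition is proved by combining two known ideas,
the passage to a larger decomposable model \cite{HiS12} and the bounds for
Graver bases of tree-fold integer programs \cite{CM18,EHK18}. It comes with
an explicit degree bound. The main part of the paper is the necessity. Here
we have to produce moves of large degree in an arbitrary irreducible model,
using only two levels of all but two of the variables. We do this by
transporting a linear inequality between marginal counts along a sequence
of separators of the interaction graph.

Section \ref{sec:prelim} fixes notation and recalls known facts. In Section
\ref{sec:main} we define the crossing graph and state the results.
Sufficiency is proved in Section \ref{sec:finite}. Section
\ref{sec:coupling} contains the construction for binary variables, and
Section \ref{sec:large} completes the proofs. Examples follow in Section
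\ref{sec:examples}, and remaining questions in Section \ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $V$ be a finite set of {\em variables}. The variable $u$ has levels
$0,\ldots,I_u-1$, and we always assume $I_u\ge2$. For $S\subset V$ let
${\cal I}_S=\prod_{u\in S}\{0,\ldots,I_u-1\}$. The elements of ${\cal I}_V$
are {\em cells}, and $v_S$ is the restriction of a cell $v$ to $S$. The
{\em $S$-marginal} of an integer array $\Bx$ on ${\cal I}_V$ is the array
\[
\Bx_S(a)=\sum_{v:\,v_S=a}\Bx(v),\qquad a\in{\cal I}_S .
\]
We write $|\Bx|$ for the 1-norm of $\Bx$, and $\Bx^+,\Bx^-$ for its positive
and negative parts. A nonnegative integer array is a {\em table}. We also
regard a table as a multiset of cells, called its {\em records}. We
abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ to $S+u$ and $S-u$. The symbol
$[E]$ is $1$ if the statement $E$ is true and $0$ otherwise.

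A {\em hierarchical model} is a simplicial complex $\Delta$ on $V$ which
contains all singletons. Its maximal faces are its {\em generators}. Two
distinct variables are {\em adjacent} if they lie in a common face. This
defines the {\em interaction graph}. A {\em fiber} is the set of all tables
with given $S$-marginals for all $S\in\Delta$. A {\em move} is an integer
array $\Bz$ with $\Bz_S=0$ for all $S\in\Delta$, and its {\em degree} is
$|\Bz^+|$. A set of moves is a {\em Markov basis} if any two tables in a
fiber can be joined, within the fiber, by adding and subtracting its
elements. Let $\mu(\Delta)$ be the least $d\ge0$ such that the moves of
degree at most $d$ form a Markov basis. This number depends on the $I_u$.

As usual, tables are identified with monomials and moves with binomials. A
move is {\em indispensable} if, up to sign, it belongs to every Markov
basis. A monomial is {\em indispensable} if it is a term of some element of
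every Markov basis \cite{ATY08}.

\subsection{Known facts on indispensability and reducible models}

If a fiber consists of two tables with disjoint supports, their difference
is an indispensable move \cite{TA04}. By definition, the terms of an
indispensable move are indispensable monomials, and an indispensable
monomial has degree at most $\mu(\Delta)$.

For $W\subset V$ let $\Delta_W=\{S\in\Delta\mid S\subset W\}$. Extend a table
on ${\cal I}_W$ by giving level $0$ to the other variables. Since all
one-dimensional marginals are fixed, this maps each fiber of $\Delta_W$
onto a fiber of $\Delta$. Hence
\begin{equation}
\label{eq:mono}
\mu(\Delta_W)\le\mu(\Delta),
\end{equation}
and a two-element fiber of $\Delta_W$ gives a two-element fiber of $\Delta$.

The model $\Delta$ is {\em reducible} if $V=V_1\cup V_2$, where
$V_1,V_2\ne V$, $V_1\cap V_2\in\Delta$, and each face lies in $V_1$ or in
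$V_2$. Equivalently, the removal of some face, possibly the empty one,
leaves the interaction graph with at least two connected components.
Otherwise $\Delta$ is {\em irreducible}.

\begin{proposition}[\cite{HS02,DoS04}]
\label{prop:reducible}
For a splitting $V=V_1\cup V_2$ as above,
$\mu(\Delta)\le\max\{2,\mu(\Delta_{V_1}),\mu(\Delta_{V_2})\}$.
\end{proposition}

By splitting repeatedly we arrive at a list of irreducible models
$\Delta_W$, which we call the {\em irreducible components} of $\Delta$. Any
sequence of splittings may be used. If all components are simplices, then
$\Delta$ is {\em decomposable} and $\mu(\Delta)\le2$.

We also need the following form of the Steinitz lemma.

\begin{proposition}[\cite{GS80}]
\label{prop:steinitz}
A finite family of vectors in $[-g,g]^r$ with sum zero can be ordered so
that all partial sums lie in $[-rg,rg]^r$.
\end{proposition}

\section{Definition of the crossing graph and main results}
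\label{sec:main}

Let $T\subset V$. We fix $I_u$ for $u\notin T$ and let $I_j$, $j\in T$, vary.

\begin{definition}
The model has a finite Markov basis up to symmetry along $T$ if there is a
finite list of moves such that, for all values of $(I_j)_{j\in T}$, the moves
obtained from the list by injectively relabeling the levels that they use
in the variables of $T$ form a Markov basis.
\end{definition}

A move or a monomial of degree $d$ uses at most $d$ levels of each
variable. Therefore this property is equivalent to the boundedness of
$\mu(\Delta)$ as a function of $(I_j)_{j\in T}$. In the same way, the
indispensable monomials or moves are finite up to symmetry if and only if
their degrees are bounded. In \cite{HiS12} finiteness is required for all
choices of the fixed $I_u$. We treat each choice separately.

\begin{definition}
Two variables $i,j$ cross in a model if some generator contains both of
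them, some generator contains $i$ but not $j$, and some generator contains
$j$ but not $i$. The crossing graph of $\Delta$ is the graph on $V$ in which
$i$ and $j$ are joined if they cross in some irreducible component of
$\Delta$.
\end{definition}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\Delta$ be a hierarchical model, let $T\subset V$, and fix any
$I_u\ge2$ for $u\notin T$. Then $\Delta$ has a finite Markov basis up to
symmetry along $T$ if and only if $T$ is an independent set of the crossing
graph. Moreover, if $i$ and $j$ are joined in the crossing graph, then
\[
\mu(\Delta)\ge 2\min(I_i,I_j)
\]
whenever all variables have at least two levels.
\end{theorem}

The lower bound is attained by $2\times n\times n$ tables with fixed
two-dimensional marginals. Taking $T=\{i,j\}$, we also see that the crossing
graph does not depend on the sequence of splittings. The next corollary is
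immediate.

\begin{corollary}
The existence of a finite Markov basis up to symmetry along $T$ does not
depend on the fixed numbers $I_u\ge2$. It holds for $T$ if and only if it
holds for every two-element subset of $T$.
\end{corollary}

\begin{corollary}
\label{cor:graph}
Suppose that every generator has at most two elements. Then there is a
finite Markov basis up to symmetry along $T$ if and only if no edge of the
interaction graph with both ends in $T$ lies on a cycle.
\end{corollary}

\begin{proof}
An edge on a cycle lies on a chordless cycle. The model induced on this
cycle is irreducible, so the cycle stays on one side of every splitting.
It is therefore contained in a component, and there the ends of the edge
cross. Conversely, let $i,j$ cross in a component. It has generators
$\{i,a\}$ and $\{j,b\}$ with $a,b\notin\{i,j\}$. By irreducibility $a$ and $b$
are equal or are joined by a path avoiding the face $\{i,j\}$. This gives a
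cycle through $\{i,j\}$.
\end{proof}

Our second result concerns indispensability.

\begin{theorem}
\label{thm:indispensable}
Let $\Delta$ have $e$ generators, let $T\subset V$, and fix $I_u\ge2^e$ for
$u\notin T$. Then the following conditions are equivalent:
1) $T$ is an independent set of the crossing graph,
2) there is a finite Markov basis up to symmetry along $T$,
3) the indispensable monomials are finite up to symmetry,
4) the indispensable moves are finite up to symmetry.
\end{theorem}

\section{A degree bound for models without crossing pairs}
\label{sec:finite}

The ``if'' part of Theorem \ref{thm:main} follows by applying the next
proposition to each irreducible component and using Proposition
\ref{prop:reducible}.

\begin{proposition}
\label{prop:finite}
Let $\cal D$ be the set of generators of $\Delta$, and suppose that no two
variables of $T$ cross in $\Delta$. Put
\[
c=\prod_{u\notin T}I_u,\qquad r=c\,(|T|+|{\cal D}|),\qquad
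h=\max_{D\in\cal D}|D\cap T|,
\]
and define $g_0=1$, $g_{s+1}=g_s(2rg_s+1)^r$. Then $\mu(\Delta)\le g_{h+1}$
for all $(I_j)_{j\in T}$.
\end{proposition}

A sum of vectors is {\em conformal} if no two summands have opposite signs
in any coordinate. We call a lattice of integer vectors {\em $g$-bounded} if
each of its elements is a conformal sum of elements of the lattice of
1-norm at most $g$. A direct sum of $g$-bounded lattices is $g$-bounded. The
following argument is known from integer programming \cite{EHK18}.

\begin{lemma}
\label{lem:graver}
The sublattice of a $g$-bounded lattice defined by at most $r$ homogeneous
equations with coefficients in $\{0,\pm1\}$ is $g(2rg+1)^r$-bounded.
\end{lemma}

\begin{proof}
Let $E$ be the matrix of the equations. Write an element of the sublattice
as a conformal sum $\sum_l\eta_l$ in the given lattice, with
$|\eta_l|\le g$. The integer vectors $E\eta_l$ have entries in $[-g,g]$ and sum
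zero. Partition them into minimal nonempty families with sum zero, and
order each family by Proposition \ref{prop:steinitz}. By minimality its
nonempty partial sums are distinct, so it has at most $(2rg+1)^r$ members.
Adding the $\eta_l$ within each family gives the required decomposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let ${\cal D}_j$ be the set of generators containing $j$. Number the
variables of $T$ as $1,\ldots,|T|$ so that $|{\cal D}_j|$ is nonincreasing,
and put
\[
T_0=\emptyset,\qquad T_j=\{i\in T\mid i\le j,\ {\cal D}_i\supset{\cal D}_j\}.
\]
If two variables $i<j$ of $T$ lie in a common generator, then $i\in T_j$,
because they do not cross. It follows that $T_j=T_{j'}+j$, where $j'$ is the
largest element of $T_j-j$, or $0$ if this set is empty. We call $j'$ the
parent of $j$. It also follows that each set $D\cap T$, $D\in\cal D$, is one
of the sets $T_j$.

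Let $F=V\setminus T$. For an array $\Bx$ let $\Phi(\Bx)$ be the collection of
its $(F\cup T_j)$-marginals, $0\le j\le|T|$. We view it as a family of
vectors $\eta^{j,a}\in\mathbb Z^{{\cal I}_F}=\mathbb Z^c$, indexed by the pairs
$(j,a)$ with $a\in{\cal I}_{T_j}$. These pairs are the nodes of a rooted tree
of height at most $h$, in which the children of $(j,a)$ are the
$(l,(a,b))$ with $l$ a child of $j$ and $b$ a level of $l$. To the node
$(j,a)$ we attach the equations
\begin{align}
\sum_b\eta^{l,(a,b)}&=\eta^{j,a}
 &&\text{for each child $l$ of $j$,}\label{eq:consistent}\\
(\eta^{j,a})_{D\cap F}&=0
 &&\text{for each $D\in\cal D$ with $D\cap T=T_j$.}\label{eq:zero}
\end{align}
These are at most $r$ scalar equations. Let $\Lambda$ be the lattice of
integer solutions of the equations at all nodes. Then $\Bz$ is a move if and
only if $\Phi(\Bz)\in\Lambda$.

Consider the lattice defined in the same way for the subtree below a node.
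It is cut out by at most $r$ equations from the direct sum of $\mathbb Z^c$
and the lattices of the children. By Lemma \ref{lem:graver} and induction
on the height, $\Lambda$ is $g$-bounded with $g=g_{h+1}$.

Every nonnegative integer solution of (\ref{eq:consistent}) has the form
$\Phi(\Bx)$ for a table $\Bx$. Indeed, start with the records of the prescribed
$F$-marginal and assign levels to the variables $1,\ldots,|T|$ in turn. If
$j$ is the parent of $l$, then (\ref{eq:consistent}) allows us to distribute
the levels of $l$ as prescribed among the records having each given value on
$F\cup T_j$.

Now let $\Bx$ be a table and let $\eta\in\Lambda$ satisfy $|\eta|\le g$ and
$\Phi(\Bx)+\eta\ge0$. We can select at most $g$ records of $\Bx$ forming a
table $\Bx_0$ with $\Phi(\Bx_0)\ge\eta^-$. Then
$\Phi(\Bx_0)+\eta=\Phi(\Bx_1)$ for some table $\Bx_1$. The move $\Bx_1-\Bx_0$
has degree at most $g$, can be added to $\Bx$, and changes $\Phi(\Bx)$ by
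$\eta$.

Finally let $\Bx,\Bx'$ lie in one fiber. Write $\Phi(\Bx')-\Phi(\Bx)$ as a
conformal sum of elements of $\Lambda$ of norm at most $g$, and apply the
previous paragraph to the summands in turn. We reach a table $\Bx''$ with
$\Phi(\Bx'')=\Phi(\Bx')$. The model generated by the sets $F\cup T_j$ is
decomposable and contains $\Delta$. Hence $\Bx''$ and $\Bx'$ are joined by
moves of degree two.
\end{proof}

\section{Couplings of binary marginals}
\label{sec:coupling}

In this section all variables have the two levels $0$ and $1$. Let $K$ be a
simplicial complex on a finite set $U$ which contains all singletons. Let
$L$ be a subcomplex of $K$ with $\emptyset\in L$; it need not contain the
singletons. Adjacency always refers to $K$. Our aim is to tie together two
marginal counts that are not determined by the $L$-marginals.

Let $B\subset U$. A {\em $K$-function} on $\{0,1\}^B$ is a sum of real
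functions, each depending only on $v_S$ for some $S\in K_B$. We define
{\em $L$-functions} in the same way. The {\em hull} $\overline Y$ of a set
$Y\subset\{0,1\}^B$ is the union of the supports of all tables which have the
same $K_B$-marginals as some table supported in $Y$. Clearly
$Y\subset\overline Y$.

\begin{lemma}
\label{lem:hull}
1) A $K$-function which is nonnegative on $\overline Y$ and zero on $Y$ is
zero on $\overline Y$. In particular, for $S\in K_B$, a value of $v_S$ which
does not occur in $Y$ does not occur in $\overline Y$.
2) If $B'\subset B$ and $Y$ projects into $Y'\subset\{0,1\}^{B'}$, then
$\overline Y$ projects into $\overline{Y'}$.
\end{lemma}

\begin{proof}
The sum of a $K$-function over the records of a table depends only on the
$K_B$-marginals. This gives 1). For 2), take $B'$-marginals.
\end{proof}

We write $\chi_N(v)=(-1)^{\sum_{u\in N}v_u}$.

\begin{definition}
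\label{def:coupling}
Let $N,N'\subset B$. A coupling of $N$ and $N'$ on $B$ is an integer array
$\Bw$ on $\{0,1\}^B$, with support $Y$, such that
\begin{itemize}
\item[(C1)] $\Bw_N=\pm\chi_N$ and $\Bw_{N'}=\pm\chi_{N'}$;
\item[(C2)] $\Bw_S=0$ for all $S\in L_B$;
\item[(C3)] for some patterns $\pi\in\{0,1\}^N$, $\pi'\in\{0,1\}^{N'}$ and
some $L$-function $\ell$, the inequality
\[
[v_N=\pi]+[v_{N'}=\pi']\ge\ell(v)
\]
holds on $\overline Y$, with equality on $Y$.
\end{itemize}
\end{definition}

The definition is symmetric in $N$ and $N'$. A coupling remains a coupling if
we exchange the two levels of a variable. By Lemma \ref{lem:hull} it also
remains a coupling if we enlarge $B$ and give level $0$ to the new variables.
The result of this section is the following.

\begin{theorem}
\label{thm:coupling}
Suppose that $U\setminus S$ induces a connected graph for every $S\in L$.
Then any two minimal nonfaces $\sigma,\tau$ of $L$ have a coupling on $U$.
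\end{theorem}

\subsection{Sweeps}

\begin{definition}
A sweep is a sequence $N_0,\ldots,N_k$ of subsets of $U$, $k\ge0$, with the
following properties, where $P_t=N_{t-1}\setminus N_t$ and
$Q_t=N_t\setminus N_{t-1}$ for $1\le t\le k$.
\begin{itemize}
\item[(S1)] No $N_t$ belongs to $L$.
\item[(S2)] The sets containing any given variable are consecutive. The sets
$P_t$ and $Q_t$ are nonempty, and every element of $P_t$ is adjacent to every
element of $Q_t$.
\item[(S3)] For $t<t'$, no element of $P_t$ is adjacent to an element of
$Q_{t'}$.
\end{itemize}
\end{definition}

The proof of the next lemma uses a standard way of passing from one minimal
separator of a graph to another; see \cite{BBC00}.

\begin{lemma}
\label{lem:sweep}
Under the assumptions of Theorem \ref{thm:coupling} there is a sweep with
$N_0=\sigma$ and $N_k=\tau$.
\end{lemma}

\begin{proof}
Add to the graph on $U$ a vertex $\alpha$ with neighborhood $\sigma$ and a
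vertex $\omega$ with neighborhood $\tau$. By assumption no member of $L$
separates $\alpha$ from $\omega$. Call $N\subset U$ a {\em cut} if, after its
removal, $\alpha$ and $\omega$ lie in different components $A(N)$ and $Z(N)$,
and every element of $N$ has a neighbor in both. The set $\sigma$ separates
$\alpha$ from $\omega$ and no proper subset of it does, so $\sigma$ is a cut.

Let $N\ne\tau$ be a cut. Since $N\notin L$, we have $N\not\subset\tau$. For
$b\in N\setminus\tau$ delete the neighbors of $b$ from $Z(N)$, and let $Z_b$
be the component of $\omega$ in what remains. Choose $b$ with $Z_b$ maximal
under inclusion. Let $N'$ be the set of vertices outside $Z_b$ with a neighbor
in $Z_b$. Each element of $N'$ lies in $N-b$ or is a neighbor of $b$ in
$Z(N)$. Thus the connected set $A(N)+b$ is disjoint from $N'\cup Z_b$ and
contains a neighbor of each element of $N'$. So $N'$ is a cut, with
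$Z(N')=Z_b\subsetneq Z(N)$.

The set $N\setminus N'$ contains $b$, and $N'\setminus N$ is nonempty because
$Z(N)$ is connected. Any $b'\in N\setminus N'$ has no neighbor in $Z_b$.
Hence $b'\notin\tau$ and $Z_{b'}\supset Z_b$, and so $Z_{b'}=Z_b$. Therefore
$b'$ gives the same set $N'$, and $b'$ is adjacent to all of $N'\setminus N$.

Start from $\sigma$ and repeat this step. The sets $Z(N_t)$ decrease strictly,
so we arrive at $\tau$. For $t<t'$ we have $Q_{t'}\subset Z(N_t)$, whereas the
elements of $P_t$ neither belong to $Z(N_t)$ nor have a neighbor in it. This
proves (S3) and the first statement of (S2).
\end{proof}

We call a set $N$ {\em tight} if $N\notin L$ and $N-p\in L$ for some $p\in N$.
Minimal nonfaces are tight. Theorem \ref{thm:coupling} therefore follows from
Lemma \ref{lem:sweep} and the next proposition.

\begin{proposition}
\label{prop:sweep}
If $N_0,\ldots,N_k$ is a sweep and $N_0,N_k$ are tight, then $N_0$ and $N_k$
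have a coupling on $N_0\cup\cdots\cup N_k$.
\end{proposition}

\subsection{Three constructions}

\begin{lemma}
\label{lem:basic}
Let $C,P,Q$ be disjoint sets with $C\in L$ and $C\cup P,\,C\cup Q\notin L$.
Suppose that every element of $P$ is adjacent to every element of $Q$. Then
\[
\Bw(v)=\chi_{C\cup P\cup Q}(v)\,\bigl([v_Q=0]-[v_P=0]\bigr)
\]
is a coupling of $C\cup P$ and $C\cup Q$ on $C\cup P\cup Q$.
\end{lemma}

\begin{proof}
The sets $P$ and $Q$ are nonempty. The first term of $\Bw$ vanishes when it is
summed over any variable of $C\cup P$, and the second when it is summed over
any variable of $C\cup Q$. This gives (C1) and (C2). On the support $Y$,
exactly one of $v_P$ and $v_Q$ is zero. So for $b\in P$ and $q\in Q$ the value
$(v_b,v_q)=(1,1)$ does not occur in $Y$, nor in $\overline Y$ by Lemma
\ref{lem:hull}. Hence on $\overline Y$ at least one of $v_P$ and $v_Q$ is zero.
Thus
\[
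[v_{C\cup P}=0]+[v_{C\cup Q}=0]\ge[v_C=0]
\]
on $\overline Y$, with equality on $Y$.
\end{proof}

\begin{lemma}
\label{lem:glue}
Let $\Bw^1$ be a coupling of $N$ and $M$ on $B^1$, and let $\Bw^2$ be a coupling
of $M$ and $N'$ on $B^2$. Suppose that $B^1\cap B^2=M$ and that $M$ is tight.
After exchanging the levels of suitable variables in $\Bw^2$, the array
\[
\Bw(v)=\Bw^1(v_{B^1})\,\Bw^2(v_{B^2})\,\chi_M(v)
\]
has marginals $\pm\Bw^1$ on $B^1$ and $\pm\Bw^2$ on $B^2$, and satisfies (C1)
and (C3) for $N$ and $N'$.
\end{lemma}

\begin{proof}
The statement on marginals follows from $\Bw^1_M=\pm\chi_M$ and
$\Bw^2_M=\pm\chi_M$, and it implies (C1). Choose $p\in M$ with $M-p\in L$.
Exchange levels in $\Bw^2$ so that the patterns $\pi^1,\pi^2$ on $M$ in the
two conditions (C3) differ exactly at $p$. Then
$[v_M=\pi^1]+[v_M=\pi^2]$ depends only on $v_{M-p}$, so it is an $L$-function.
By Lemma \ref{lem:hull} the two inequalities hold on the hull of the support
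of $\Bw$, with equality on the support. Their sum gives (C3).
\end{proof}

The third construction replaces a set $P$ of variables by a common neighbor
$q$, which records whether $v_P$ is zero. For $|P|=1$ it is the contraction of
an edge, as used for graph models in \cite{DeS03}.

\begin{lemma}
\label{lem:contract}
Let $N_0,\ldots,N_k$ be a sweep with tight ends and with union $U$. Let
$q\in Q_t$ and $\emptyset\ne P\subset P_t$ satisfy the following conditions:
\begin{itemize}
\item[(a)] $|P|=1$ or $P\subset N_0$;
\item[(b)] $P=P_t$ if and only if $Q_t=\{q\}$;
\item[(c)] neither $(N_{t-1}\setminus P)+q$ nor $(N_t-q)\cup P$ belongs to $L$.
\end{itemize}
For $S\subset U$ put $S^\circ=(S\setminus P)+q$ if $P\subset S$, and
$S^\circ=S\setminus P$ otherwise. Let $K^\circ$ and $L^\circ$ be the complexes
on $U\setminus P$ generated by the sets $S^\circ$ with $S\in K$ and $S\in L$,
respectively. Then:

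1) After omitting a possible repetition, $N_0^\circ,\ldots,N_k^\circ$ is a
sweep with tight ends for $(K^\circ,L^\circ)$.

2) If $N_0^\circ$ and $N_k^\circ$ have a coupling on $U\setminus P$ for
$(K^\circ,L^\circ)$, then $N_0$ and $N_k$ have a coupling on $U$ for $(K,L)$.
\end{lemma}

\begin{proof}
1) By (a), each $N_s$ contains $P$ or is disjoint from it. For $s\ne t$ the
pair $(P_s,Q_s)$ is replaced by $(P_s,Q_s^\circ)$. The pair $(P_t,Q_t)$ is
replaced by $(P_t\setminus P,\,Q_t-q)$. By (b) these two sets are both
nonempty or both empty, and in the latter case we omit the step. Thus (S2)
holds. A new adjacency can only join $q$ to a neighbor of $P$. In the new
sequence $q$ enters when $P$ entered and leaves when $q$ left. So (S3) follows
from (S3) for $P$ and for $q$ in the old sweep.

To prove (S1), suppose that $N_s^\circ\subset S^\circ$ with $S\in L$. If
$q\notin N_s^\circ$, then $N_s\subset S$, which is impossible. So
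$q\in N_s^\circ$, the set $S$ contains $N_s^\circ-q$, and $S$ contains $q$ or
$P$. If $s<t$, then $N_s\not\subset S$ forces $q\in S$. For $s=t-1$ this
contradicts (c). For $s<t-1$ it contradicts (S3), because
$P_{s+1}\subset S$. If $s\ge t$, then $N_s\not\subset S$ forces $P\subset S$.
For $s=t$ this contradicts (c). For $s>t$ it contradicts (S3), because
$Q_s\subset S$.

Finally let $p\in N_0$ satisfy $N_0-p\in L$. If $p\in P$, then
$N_0^\circ-q\in L^\circ$, and otherwise $N_0^\circ-p\in L^\circ$. So
$N_0^\circ$ is tight. The set $N_k$ is disjoint from $P$, so $N_k^\circ=N_k$
is tight as well.

2) Let $\Bw^\circ$ be the given coupling, with support $Y^\circ$, pattern
$\pi^\circ$ on $N_0^\circ$, and $L^\circ$-function $\ell^\circ$. If
$P\subset N_0$, we may assume that $\pi^\circ_q=0$. Put
$m(v)=\max_{u\in P}v_u$ and $\Bw(v)=\Bw^\circ(v_{U\setminus P})\,\nu(v)$, where
\begin{equation}
\label{eq:nu}
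\nu(v)=[v_P=0]-v_q\,\chi_P(v)=[v_q=m(v)]\,(-1)^{m(v)}\chi_P(v).
\end{equation}
If $P\not\subset S$, the first expression in (\ref{eq:nu}) gives
\[
\Bw_S(v_S)=[v_{S\cap P}=0]\;\Bw^\circ_{S^\circ}(v_{S\setminus P}).
\]
If $P\subset S$ and $q\notin S$, the second expression gives
\[
\Bw_S(v_S)=(-1)^{m(v)}\chi_P(v)\;
\Bw^\circ_{S^\circ}\bigl(v_{S\setminus P},m(v)\bigr),
\]
where the last argument is the level of $q$. If $P+q\subset S$, then
$\Bw_S=\nu\,\Bw^\circ_{S^\circ}$. These formulas give (C1) and (C2).

On the support $Y$ of $\Bw$ we have $v_q=m(v)$. Since $q$ is adjacent to all
of $P$, Lemma \ref{lem:hull} shows that
\begin{equation}
\label{eq:oneside}
[v_P=0]\ge[v_q=0]\quad\text{on }\overline Y,
\end{equation}
with equality on $Y$. We claim that, for every $S\in K$, the value
$v_{S^\circ}$ is a function of $v_S$ on $\overline Y$. If $P\not\subset S$ this
is clear. If $P\subset S$, then $P\in K$, and the difference of the two sides
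of (\ref{eq:oneside}) is a $K$-function. It vanishes on $\overline Y$ by Lemma
\ref{lem:hull}. So $v_q=m(v)$ on $\overline Y$, and the claim follows.

By the claim, two tables supported in $\overline Y$ with equal $K$-marginals
have equal $K^\circ$-marginals. Since $Y$ projects into $Y^\circ$, the set
$\overline Y$ projects into the hull of $Y^\circ$ for $K^\circ$. The claim also
shows that $\ell^\circ$ agrees on $\overline Y$ with an $L$-function. If
$P\not\subset N_0$, then $N_0^\circ=N_0$ and (C3) follows. If $P\subset N_0$,
let $\pi$ be zero on $P$ and equal to $\pi^\circ$ on $N_0\setminus P$. By
(\ref{eq:oneside}) we have $[v_{N_0}=\pi]\ge[v_{N_0^\circ}=\pi^\circ]$ on
$\overline Y$, with equality on $Y$. Again (C3) follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sweep}}

We use induction on the size of $N_0\cup\cdots\cup N_k$, for all pairs
$(K,L)$ simultaneously. We may take this union to be $U$. If $k=0$, choose
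$p\in N_0$ with $N_0-p\in L$. Then $\chi_{N_0}$ is a coupling, with two
patterns that differ exactly at $p$. Let $k\ge1$.

\paragraph*{Step 1.}
Suppose that some $N_t$ with $0<t<k$ is tight. By induction the sweeps
$N_0,\ldots,N_t$ and $N_t,\ldots,N_k$ give couplings on their unions $B^1$ and
$B^2$. We combine them by Lemma \ref{lem:glue}. By (S3) every member of $L$
lies in $B^1$ or in $B^2$, so (C2) holds too. Hence we may assume that
\begin{equation}
\label{eq:notight}
N_t\text{ is not tight for }0<t<k.
\end{equation}
By induction we may also assume that Lemma \ref{lem:contract} applies neither
to the sweep nor to its reverse, which is again a sweep.

\paragraph*{Step 2.}
Suppose that $u\in Q_s\cap P_t$, where $|Q_s|\ge2$ and $|P_t|\ge2$. Delete $u$
from $N_s,\ldots,N_{t-1}$. By (\ref{eq:notight}) we obtain a sweep with the
same ends, and induction applies. So assume that there is no such $u$.

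Suppose that $|Q_t|=1$ for some $t$, and take the least such $t$. Conditions
(b) and (c) of Lemma \ref{lem:contract} hold with $P=P_t$, so (a) fails. Thus
$|P_t|\ge2$, and $P_t$ contains some $u\in Q_s$ with $s<t$. By the choice of
$t$ we have $|Q_s|\ge2$, a contradiction. Hence $|Q_t|\ge2$ for all $t$. By
symmetry $|P_t|\ge2$ for all $t$. Therefore no $Q_s$ meets any $P_t$, that is,
\[
P_t\subset N_0\quad\text{and}\quad Q_t\subset N_k\qquad(1\le t\le k).
\]

\paragraph*{Step 3.}
For any $t$, any $b\in P_t$ and any $q\in Q_t$, conditions (a) and (b) now hold
with $P=\{b\}$. So (c) fails:
\begin{equation}
\label{eq:alternative}
N_{t-1}-b+q\in L\qquad\text{or}\qquad N_t-q+b\in L.
\end{equation}
By (\ref{eq:notight}), the first alternative can hold only for $t=1$, and the
second only for $t=k$. Hence $k\le2$. If $k=1$, either alternative gives
$N_0\cap N_1\in L$, and Lemma \ref{lem:basic} provides the coupling.

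\paragraph*{Step 4.}
Let $k=2$ and $C=N_0\cap N_2$. We have disjoint unions
\[
N_0=C\cup P_1\cup P_2,\qquad N_1=C\cup Q_1\cup P_2,\qquad
N_2=C\cup Q_1\cup Q_2.
\]
For $t=1$ the first alternative in (\ref{eq:alternative}) always holds. So
$(C\cup P_2)+q\in L$ for all $q\in Q_1$. In particular $C\cup P_2\in L$, and
every element of $P_2$ is adjacent to every element of $Q_1$. For $t=2$ the
second alternative holds, so $C\cup Q_1\in L$.

Choose a minimal set $R\subset Q_1$ such that $M=C\cup P_2\cup R\notin L$. Then
$R\ne\emptyset$ and $M$ is tight. Put $Q'=Q_2\cup(Q_1\setminus R)$. Lemma
\ref{lem:basic} applies to the triples $(C\cup P_2,\,P_1,\,R)$ and
$(C\cup R,\,P_2,\,Q')$. It gives couplings of $N_0$ and $M$, and of $M$ and
$N_2$, on sets whose intersection is $M$. Lemma \ref{lem:glue} gives an array
satisfying (C1) and (C3), of the form
\[
\Bw(v)=\pm\chi_U(v)\,\bigl([v_R=0]-[v_{P_1}=0]\bigr)
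\bigl([v_{Q'}=\beta]-[v_{P_2}=\beta']\bigr)
\]
for some $\beta,\beta'$. Expand the product. Each of the four terms is
$\pm\chi_U$ times a function which does not depend on the variables of one of
the sets
\[
N_0,\qquad M,\qquad N_2,\qquad C\cup P_1\cup Q'.
\]
None of these sets belongs to $L$. For the last one this follows from (S3),
since it contains $P_1$ and $Q_2$. Hence each term has zero $S$-marginal for
every $S\in L$. This proves (C2) and completes the proof. \qed

\section{Moves of large degree}
\label{sec:large}

We now complete the proofs of the two theorems of Section \ref{sec:main}. By
(\ref{eq:mono}) and the statement following it, it suffices to construct
suitable fibers in an irreducible model $\Delta$ in which $i$ and $j$ cross.
Put
\[
U=V\setminus\{i,j\},\qquad K=\Delta_U,\qquad
L=\{S\subset U\mid S\cup\{i,j\}\in\Delta\}.
\]
Then $\emptyset\in L$. If a generator $D$ contains $i$ but not $j$, then
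$D-i\notin L$ by the maximality of $D$. So there is a minimal nonface $\sigma$
of $L$ with $\sigma+i\in\Delta$. Similarly there is a minimal nonface $\tau$ of
$L$ with $\tau+j\in\Delta$. For $S\in L$ the set $U\setminus S$ is nonempty,
and by irreducibility it induces a connected graph.

Let $n=\min(I_i,I_j)$. We use the first $n$ levels of $i$ and $j$, and read
them modulo $n$. For a table $\By$ let $\By^{a,b}$ be its slice at level $a$ of
$i$ and level $b$ of $j$. Given an array $\Bw$ on ${\cal I}_U$ with zero
$L$-marginals, define tables $\Bx$ and $\tilde\Bx$ by
\begin{equation}
\label{eq:cycle}
\Bx^{a,a}=\tilde\Bx^{a,a+1}=\Bw^+,\qquad
\Bx^{a,a+1}=\tilde\Bx^{a,a}=\Bw^-\qquad(0\le a<n),
\end{equation}
all other slices being zero. This is the cyclic pattern familiar from
$2\times n\times n$ tables \cite{DS98}. The two tables agree after summation
over $i$, and after summation over $j$. Their marginals on faces containing
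both $i$ and $j$ agree by the assumption on $\Bw$. So they lie in one fiber
$\cal F$. For every $\By\in\cal F$, the slices $\By^{a,b}$ and $\Bx^{a,b}$ have
the same $L$-marginals. In particular they have the same total, so $\By$
vanishes outside the $2n$ slices in (\ref{eq:cycle}).

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to show that $\mu(\Delta)\ge2n$. Let $\Bw$ be a coupling of $\sigma$
and $\tau$ given by Theorem \ref{thm:coupling}, with $Y,\pi,\pi',\ell$ as in
Definition \ref{def:coupling}. We regard $\Bw$ as an array on ${\cal I}_U$
using only the levels $0$ and $1$. Since $\sigma,\tau\in K$, Lemma
\ref{lem:hull} and (C3) give
\begin{equation}
\label{eq:identity}
[v_\sigma=\pi]+[v_\tau=\pi']=\ell(v)\quad\text{on }\overline Y.
\end{equation}

Let $\By\in\cal F$. The table $\By_U$ has the same $K$-marginals as $\Bx_U$. So
it uses only the levels $0$ and $1$, and every slice of $\By$ is supported in
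$\overline Y$. Put
\[
c_{a,b}=(\By^{a,b}-\Bx^{a,b})_\sigma(\pi).
\]
Summing (\ref{eq:identity}) against $\By^{a,b}-\Bx^{a,b}$, which has zero
$L$-marginals, we obtain
\[
(\By^{a,b}-\Bx^{a,b})_\tau(\pi')=-c_{a,b}.
\]
Since $\sigma+i\in\Delta$, the matrix $(c_{a,b})$ has zero row sums. Since
$\tau+j\in\Delta$, it has zero column sums. It is supported on a single cycle.
Hence there is an integer $\lambda(\By)$ with $c_{a,a}=\lambda(\By)$ and
$c_{a,a+1}=-\lambda(\By)$ for all $a$.

We have $\lambda(\Bx)=0$, and $\lambda(\tilde\Bx)=-\Bw_\sigma(\pi)\ne0$ by
(C1). Therefore every Markov basis contains a move which joins two tables of
$\cal F$ with different values of $\lambda$. This move is nonzero in each of
the $2n$ slices, and has total zero in each of them. Its degree is at least
$2n$.
\end{proof}

When more levels are available, a direct construction makes $\cal F$ a
two-element fiber.

\begin{proposition}
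\label{prop:twoelement}
Let $i,j$ cross in an irreducible model, and let $f$ be the number of
generators containing both. If $I_u\ge2^f$ for all $u\ne i,j$, then some fiber
consists of two tables with disjoint supports, each with $2^f\min(I_i,I_j)$
records.
\end{proposition}

\begin{proof}
Let $S_1,\ldots,S_f$ be the maximal members of $L$. For
$\epsilon\in\{0,1\}^f$ define a cell $v(\epsilon)\in{\cal I}_U$ by
\[
v(\epsilon)_u=(\epsilon_l\mid u\notin S_l),
\]
where the possible tuples are identified with distinct levels of $u$. For
$S\subset U$, knowing $v(\epsilon)_S$ is the same as knowing the $\epsilon_l$
with $S\not\subset S_l$. In particular each of $v(\epsilon)_\sigma$ and
$v(\epsilon)_\tau$ determines $\epsilon$, whereas $v(\epsilon)_{S_l}$ records
exactly the coordinates other than $\epsilon_l$. Let $\Bw$ have the entry
$(-1)^{\sum_l\epsilon_l}$ at $v(\epsilon)$, and zero elsewhere. Then
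$\Bw_\sigma\ne0$ and $\Bw_\tau\ne0$. An array supported on the cells
$v(\epsilon)$ has zero $L$-marginals if and only if it changes sign whenever one
coordinate of $\epsilon$ is changed, that is, if and only if it is a multiple
of $\Bw$.

Use this $\Bw$ in (\ref{eq:cycle}). Let $\By\in\cal F$, and let $v$ be a cell
in the support of $\By_U$. By the one-dimensional marginals, each $v_u$ is one
of the tuples above. By the marginals on edges, adjacent variables outside
$S_l$ have the same $l$-th coordinate. Since $U\setminus S_l$ is connected for
each $l$, we get $v=v(\epsilon)$ for some $\epsilon$. So each slice of $\By-\Bx$
is a multiple of $\Bw$. By nonnegativity, each of the $2n$ slices of $\By$ is
$\Bw^+$ or $\Bw^-$. The $(\sigma+i)$-marginal and the $(\tau+j)$-marginal now
show that each row and each column contains one slice of each kind. Hence
${\cal F}=\{\Bx,\tilde\Bx\}$. These tables have disjoint supports and
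$2n\cdot2^{f-1}$ records each.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indispensable}]
Theorem \ref{thm:main} gives $1)\Rightarrow2)$, and
$2)\Rightarrow3)\Rightarrow4)$ follow from the facts in Section
\ref{sec:prelim}. Suppose that 1) fails, so that some $i,j\in T$ cross in a
component. This component has at most $e$ generators. Give $n\ge2^e$ levels to
every variable of $T$. Proposition \ref{prop:twoelement} yields an
indispensable move of degree at least $2n$. So 4) fails.
\end{proof}

\section{Examples}
\label{sec:examples}

We denote a model by the list of its generators.

\paragraph*{The models $12/23/34$ and $12/13/23/34$.}
In the first model the variables $2$ and $3$ cross. However, all irreducible
components are simplices, and the crossing graph has no edges. This shows why
we have to pass to the components. For the second model, binary tables already
give minimal Markov bases containing dispensable monomials \cite{ATY08}. By
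Corollary \ref{cor:graph} this model has a finite Markov basis up to symmetry
along $T$ exactly when $T$ contains at most one of $1,2,3$.

\paragraph*{The model $123/124/15/35/45$.}
The interaction graph is a wheel with center $1$ and rim $2,3,5,4$. Its
separating sets are $\{1,3,4\}$ and $\{1,2,5\}$. Neither is a face, so the model
is irreducible. Every generator containing $2$ contains $1$, and all other
adjacent pairs cross. Hence the maximal sets $T$ with a finite Markov basis up
to symmetry are $\{2,5\}$, $\{3,4\}$ and $\{1,2\}$. The independent set theorem
covers only the first two.

\paragraph*{The model $1235/1236/1245/1246/134/256$.}
The interaction graph is complete, so the model is irreducible. The variables
$1$ and $2$ cross. The complex $L$ is the four-cycle $35/36/45/46$, and
$\sigma=\{3,4\}$, $\tau=\{5,6\}$. Lemma \ref{lem:basic} with $C=\emptyset$ gives
a coupling which, as a binomial in indeterminates $X_{v_3v_4v_5v_6}$, is
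\[
X_{1100}X_{0010}X_{0001}-X_{1000}X_{0100}X_{0011}.
\]
The identity (\ref{eq:identity}) reads $[v_3=v_4=0]+[v_5=v_6=0]=1$. It ties a
count whose row sums are fixed to a count whose column sums are fixed.
Therefore $n\times n\times2\times2\times2\times2$ tables need moves of degree
at least $2n$.

\section{Some discussions}
\label{sec:discussion}

We have shown that finiteness of Markov bases up to symmetry is decided by the
generators of the model alone. Whenever it fails, the failure is caused by two
variables, and it is already present when all the other variables are binary.
The fibers which show this imitate the cycles in $2\times n\times n$ tables,
with a coupling in place of the third variable.

Two questions remain. The first concerns the assumption $I_u\ge2^e$ in Theorem
\ref{thm:indispensable}. The fibers obtained from binary couplings may have
more than two elements, and our proof does not show that they contain
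indispensable monomials. We do not know whether a model with few levels for the
fixed variables can have finitely many indispensable monomials up to symmetry
without having a finite Markov basis up to symmetry.

The second question is quantitative. The bound in Proposition
\ref{prop:finite} is explicit but very large, and we have not determined the
rate of growth of $\mu(\Delta)$ when it is unbounded. It would be useful to
know how these depend on the fixed numbers of levels.

\end{document}
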